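# The largest edge-forwarding index of a $k$-edge-connected graph of large order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the congestion of an optimal uniform (multicommodity) flow can be in a graph of given connectivity. Every $k$-edge-connected graph on $n$ vertices is shown to have a fractional uniform flow of congestion at most $\lfloor n^2/2\rfloor/k$, which is best possible for $n\ge 2k$. When $n$ is sufficiently large in terms of $k$, we construct an integral uniform flow whose congestion is at most the ceiling of this number. This determines the largest edge-forwarding index of $k$-edge-connected graphs, and of $k$-connected graphs, of large order. For these orders it proves a conjecture of Fernandez de la Vega and Manoussakis from 1992. For all other orders the conjectured bound is proved up to an additive term $\sqrt{n\ln n}$.

## 1 Introduction

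A uniform flow in a graph $G$ sends one unit from every vertex to every other vertex. Its *congestion* is the largest load of an edge. The least congestion of a fractional uniform flow is denoted by $\mu(G)$. If every ordered pair must use a single path, the least congestion is the *edge-forwarding index* $\pi(G)$ of Heydemann, Meyer and Sotteau [6]. Shahrokhi and Székely [13] constructed optimal and asymptotically optimal integral uniform flows from the symmetries of a network. We ask what can be guaranteed from its connectivity alone.

Heydemann, Meyer, Opatrny and Sotteau [5] asked for the best upper bound on $\pi(G)$ over $k$-connected graphs of order $n$, when $n$ is large compared with $k$. Two cliques of nearly equal size, joined by $k$ disjoint edges, give a lower bound of about $n^2/(2k)$. Fernandez de la Vega and Manoussakis [3] proved $\pi(G)\le n\lceil (n-k-1)/k\rceil$, which is about twice as large, and conjectured that
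$$\pi(G)\le \Big\lceil \frac{n^2}{2k}\Big\rceil\qquad\text{for every $k$-connected graph of order } n\ge 2k .$$
The conjecture holds for $k=1$ [6] and $k=2$ [5], and Cai [1] extended the latter result to $2$-edge-connected graphs. For $k\ge3$, the survey of Xu and Xu [15, Problems 3.3 and 3.10, Conjecture 3.6(c)] lists the conjecture and the corresponding problem for edge-connectivity as open. It records only an improvement in the linear term. Wolsey's analysis [14] of the travelling salesman relaxation implies $\mu(G)\le 3n^2/(4k)$, and we know of no better earlier constant.

In Section 3 we prove that $\mu(G)\le\lfloor n^2/2\rfloor/k$ for every $k$-edge-connected graph (Theorem 1). The main observation is that every vertex has a partner which behaves like its antipode on a cycle: the traffic of the two vertices together fits into exactly their share of the capacity. It follows that the conjecture holds within a factor $1+o(1)$ as $n\to\infty$, uniformly in $k$ (Theorem 2).

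Section 4 uses the structure of minimum cuts to find edges on which capacity can be saved. Section 5 spends these savings on rounding and proves the main result (Theorem 3): for $n\ge n_0(k)$, the largest edge-forwarding index of a $k$-edge-connected graph of order $n$ is exactly
$$\left\lceil \frac{\lfloor n^2/2\rfloor}{k}\right\rceil .$$
The same holds for $k$-connected graphs. We do not prove the exact conjecture for $2k\le n<n_0(k)$. Section 6 gives an application to the Held–Karp bound.

Several tools are classical. Routing two commodities by adding and subtracting two flows is Sakarovitch's approach [12] to the theorems of Hu [7] and of Rothschild and Whinston [11]. Randomized rounding and rounding at a vertex of a polytope are standard. The other results that we use are stated in Section 2.

## 2 Definitions

Let $G=\langle V,E\rangle$ be a simple graph with $n\ge2$ vertices. In a contraction we keep parallel edges and discard loops. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. We say that $X$ *splits* $W$ if both $X\cap W$ and $W\setminus X$ are nonempty. For a capacity function $w:E\to\mathbb R_{\ge0}$, we write $w(X)$ for the total capacity of $\delta(X)$.

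A *pair* is an ordered pair of distinct vertices. A *uniform flow on* $W\subseteq V$ assigns to each pair in $W$ a probability distribution on the paths of $G$ joining it. Paths of positive probability are *active*. The *load* of an edge is the total probability of the paths containing it. Walks are always shortened to paths, which increases no load. Put
$$K(N)=\lfloor N^2/2\rfloor=2\lfloor N^2/4\rfloor ,\qquad\text{so that}\qquad K(N)-K(N-2)=2(N-1).$$

The *cut condition* says that the capacity of each cut is at least the demand that it separates. For a single commodity with prescribed supplies and demands it is sufficient, and integral data give an integral flow. Moreover, a flow with integral supplies and demands is a convex combination of integral flows obtained by rounding its value on each edge up or down. We also use the following results.

**(F1)** (Papernov [10].) In a network with at most four vertices, the cut condition suffices for a fractional multicommodity flow.

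**(F2)** (Okamura and Seymour [9].) Suppose that a cycle has integral capacities and demands, and that at each vertex the incident capacities and demands have an even sum. Then the cut condition suffices for an integral multicommodity flow.

**(F3)** (Dinitz, Karzanov and Lomonosov [2]; see also [4].) A *cactus* is a connected loopless multigraph in which each edge lies on exactly one cycle. For every connected graph $G$ there are a cactus $C$ and a map $V\to V(C)$ such that the minimum cuts of $G$ are exactly the preimages of the two-edge cuts of $C$.

**(F4)** (Mader [8].) A minimally $k$-edge-connected graph has at most $kn$ edges.

## 3 Uniform flows and edge-connectivity

**Lemma 1** *Assume that $w(X)\ge\kappa$ for every $X$ that splits $W$. Let $S_1,\dots,S_r$, $r\ge2$, all contain a vertex $u\in W$. Assume that each $S_i$ contains a vertex of $W$ that lies in none of the other sets. Then*
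$$\sum_{i=1}^r w(S_i)\ge 2(r-1)\kappa .$$

**Proof.** Put $I(x)=\{i:x\in S_i\}$, and consider the $2r-2$ sets
$$\{x:I(x)=\{i\}\}\quad(1\le i\le r),\qquad \{x:|I(x)|\ge j\}\quad(3\le j\le r).$$
Each of them splits $W$. An edge $xy$ lies in $|I(x)\triangle I(y)|$ of the cuts $\delta(S_i)$. It suffices to show that it lies in at most that many of the new cuts.

We may assume that $I(x)\ne I(y)$ and $p=|I(x)|\le q=|I(y)|$. If $q\le1$, the edge lies in $p+q=|I(x)\triangle I(y)|$ new cuts. If $q\ge2$ and $p=1$, it lies in $1+(q-2)=q-p$ of them. If $q\ge2$ and $p\neq1$, it lies in $q-\max(p,2)\le q-p$ of them. $\square$

**Lemma 2** *Let $|W|=N\ge2$, and assume that $w(X)\ge2(N-1)$ for every $X$ that splits $W$. Then for every $u\in W$ there is a $v\in W\setminus\{u\}$ such that all pairs in $W$ containing $u$ or $v$ can be routed fractionally within the capacities $w$.*

**Proof.** We first find $v$ such that
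$$w(T)\ge 4|T\cap W|\qquad\text{for every }T\subseteq V\setminus\{u,v\}. \tag{1}$$
Suppose that every choice of $v$ has a violating set. The complements of these sets contain $u$ and cover $W$. Choose violating sets $T_1,\dots,T_r$ whose complements form a minimal cover of $W$. Every $T_i$ meets $W$, so $r\ge2$. Each vertex of $W\setminus\{u\}$ lies in at most $r-1$ of the $T_i$. Hence
$$\sum_i w(T_i)<4\sum_i|T_i\cap W|\le4(r-1)(N-1).$$
This contradicts Lemma 1, applied to the complements with $\kappa=2(N-1)$.

Let $\varphi$ be a flow of value $2(N-1)$ from $u$ to $v$ with $|\varphi|\le w$. Let $\psi$ be a flow with $|\psi|\le w$ in which $u$ and $v$ each supply $2(N-2)$ units and every other vertex of $W$ receives $4$ units. The flow $\psi$ exists: a set containing exactly one of $u,v$ has net supply at most $2(N-2)$ in absolute value, and (1) covers all other cuts.

The flow $(\psi+\varphi)/2$ has the single source $u$. It delivers one unit to $v$ and two units to every other vertex of $W$. The flow $(\psi-\varphi)/2$ does the same with $u$ and $v$ interchanged. After reversing paths where necessary, the two flows serve all the required pairs. Their total load is
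$$\tfrac12|\psi+\varphi|+\tfrac12|\psi-\varphi|=\max(|\varphi|,|\psi|)\le w. \qquad\square$$

**Theorem 1** *Let $|W|=N$, and assume that $w(X)\ge\kappa>0$ for every $X$ that splits $W$. Then there is a uniform flow on $W$ with load at most $K(N)w(e)/\kappa$ on every edge $e$. In particular, every $k$-edge-connected graph satisfies $\mu(G)\le\lfloor n^2/2\rfloor/k$.*

**Proof.** There is nothing to route if $N\le1$. Otherwise apply Lemma 2 with the capacities $2(N-1)w/\kappa$, and use induction on $W\setminus\{u,v\}$. $\square$

We call one step of this induction the *elimination* of $u$ and $v$. The graph does not change during an elimination, and $u$ may be chosen freely.

For $n\ge2k$, let $G_{n,k}$ consist of cliques on $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ vertices, joined by $k$ disjoint edges. This graph is $k$-connected, and $K(n)$ pairs must cross its $k$ joining edges. Thus Theorem 1 is best possible.

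**Theorem 2** *Every $k$-edge-connected graph satisfies $\pi(G)\le\lfloor n^2/2\rfloor/k+\sqrt{n\ln n}$.*

**Proof.** In the flow of Theorem 1, combine all paths starting at a given vertex into one flow. Round these $n$ flows independently to integral flows, preserving expectations and moving each edge value to an adjacent integer. Each rounded flow contains one path from its source to each other vertex. By Hoeffding's inequality, a given edge exceeds the stated bound with probability at most $n^{-2}$. There are fewer than $n^2$ edges. $\square$

Since $k<n$, the main term is at least $n/2$. The error is therefore of smaller order for every $k$.

## 4 The structure of minimum cuts and unused capacity

From now on $k$ is fixed, $G$ has edge-connectivity exactly $k$, and $n$ is sufficiently large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$.

Call $X$ *tight* if $|\delta(X)|=k$. A tight set induces a connected subgraph. If two tight sets intersect and do not cover $V$, then their intersection and union are tight, by submodularity. Two sets *cross* if they divide $V$ into four nonempty parts.

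Take the cactus of (F3). Form the tree whose *nodes* are its vertices and its cycles, with adjacency given by incidence. An edge of this tree, joining a vertex $x$ to a cycle, determines a minimum cut of $G$: delete the two edges of that cycle at $x$. The side of this cut facing away from either node is called a *branch* at that node. The following properties are immediate from (F3).

* Branches are tight, and no tight set crosses a branch. The complement of a branch is a branch, and the branches at one node are disjoint.
* At a cycle of length at least three, the branches partition $V$. Cyclically consecutive branches are joined by exactly $k/2$ edges, and there are no other edges between branches. We call such a node a *ring*.
* At any other node, every minimum cut has a side contained in a branch. We call such a node *plain*.

The *cells* at a node are its branches and the single vertices lying in none of them. A set $Y$ *covers* an edge $e$ if every minimum cut containing $e$ has a side contained in $Y$. A branch covers every edge inside it, because it is not crossed. At a plain node, every union of cells covers all edges inside it.

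A uniform flow on $W$ is *admissible* if every load is at most $K(|W|)/k$. The amount by which a load falls short of this bound is the *slack* of the edge. Suppose that a tight set $S$ contains exactly half of $W$. The flow is *local* (with respect to $S$) if, for each tight set $X$ contained in $S$ or in $V\setminus S$, every active path with both ends in $X$ stays in $X$.

**Lemma 3** *Let $t\ge1$ and $|Y\cap W|\le|W|/2-t$. There is an admissible flow on $W$ with slack at least $t^2/(k^2+k)$ on every edge covered by $Y$. It is local with respect to any tight set containing exactly half of $W$.*

**Proof.** Perform eliminations with $w=1$ and $\kappa=k$, always choosing $u\in Y$, until the remaining set $W'$ avoids $Y$. Then $|W'|\ge2t$. Now lower $w$ to $k/(k+1)$ on the covered edges. A minimum cut that splits $W'$ contains no covered edge, and every cut that is not minimum still has capacity at least $k$. We can therefore finish by Theorem 1. This saves $K(|W'|)/(k^2+k)\ge t^2/(k^2+k)$ on each covered edge.

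For locality, consider an elimination from a current set $U$ that is halved by $S$. In this step every tight set splitting $U$ has capacity exactly $2(|U|-1)$. By (1), $u$ and $v$ lie on opposite sides of $S$, so $S$ also halves the next set. Suppose that a path of this step has both ends in a tight set $X$ on one side of $S$. Then $X$ separates $u$ from $v$. The pairs separated by $X$ use its whole capacity, so the path cannot leave $X$. $\square$

We shall combine flows in the following way. Suppose that $f$ is admissible and has slack at least $\sigma$ on a set $F$ of edges. Suppose that another uniform flow $f'$ on $W$ obeys the bound $K(|W|)/k$ outside $F$. No load exceeds $n^2$, so
$$(1-\theta)f+\theta f',\qquad \theta=\frac{\sigma}{2n^2}, \tag{2}$$
is admissible. It has slack at least $\sigma/2$ on $F$, and elsewhere at least $\theta$ times the slack of $f'$.

Put $\beta=1/(10k^2)$.

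**Lemma 4** *Let $|W|=N\ge(1-\beta/10)n$, and let a branch $S$ contain exactly half of $W$. There are a local admissible flow on $W$ and sets $A^*\subseteq S$, $B^*\subseteq V\setminus S$ such that*

*(i) each of $A^*$, $B^*$ is connected by edges inside it of slack $\Omega(n^2)$;*

*(ii) at most $\beta n$ vertices lie outside $A^*\cup B^*$.*

**Proof.** Put $t=\beta n/20$. The *weight* of a set is the number of its vertices in $W$.

*Step 1: dividing each side into parts.* Starting with $S$, move along the tree into branches contained in the current one, as long as their weight is at least $N/2-2t$. We end with a branch $A\subseteq S$ of weight at least $N/2-2t$, and with a node at which $V\setminus A$ is a branch and every other branch weighs less than $N/2-2t$.

Merge the cells at this node that lie in $A$ into $O(1)$ *groups*, each of which is a single branch or has weight at most $t$. Define $B\subseteq V\setminus S$ and its groups in the same way. Apply Lemma 3 to each union $Y$ of at most two groups whose weight is at most $N/2-t$, and let $f$ be the average of these flows. Call an edge *free* if one of these sets covers it. Then $f$ is local and has slack $\Omega(n^2)$ on all free edges.

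If the node of $A$ is a ring, let $A_1,\dots,A_p$ be its branches inside $A$, in their order on the ring. If it is plain, let $A_1,\dots,A_p$ be the components formed by the free edges inside $A$.

In the plain case $p\le2$. Indeed, an edge inside $A$ that is not free joins two groups of total weight more than $N/2-t$. Both groups then weigh more than $t$, so they are branches. The rest of $A$ weighs less than $t$, so all such edges join the same two branches. Since $A$ is connected and each branch is connected by free edges, there are at most two components.

In both cases each *part* $A_i$ is connected by free edges, and every edge of $\delta(A)$ meets $A_1\cup A_p$. Let $\rho k$ of these edges meet $A_1$, and number the parts so that $\rho\ge1/2$. Consecutive parts are joined by at least $\rho k$ edges; for $p=2$ this follows from $|\delta(A_2)|\ge k$. Choose exactly $\rho k$ edges between each two consecutive parts and call them a *link*. Define $B_1,\dots,B_q$, the number $\rho'\ge1/2$ and the links of $B$ similarly. In Steps 2 and 3, every part is contracted to a vertex.

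*Step 2: paths between the sides.* Take $k$ edge-disjoint paths from $A$ to $B$ with interiors outside $A\cup B$, and give each the probability $1/k$. A path has *type* $ij$, where $i=1$ if it starts at $A_1$ and $i=2$ otherwise, and $j$ is defined likewise using $B_1$. Let $\alpha_{ij}$ be the probability of type $ij$. Then
$$\alpha_{11}+\alpha_{12}=\rho,\qquad \alpha_{11}+\alpha_{21}=\rho'.$$

We arrange that neither $\alpha_{11}=\alpha_{22}=1/2$ nor $\alpha_{12}=\alpha_{21}=1/2$ holds. The second case becomes the first on reversing the numbering of the parts of $B$, so assume the first. Delete all links. If the component of $A_1$ met no path of type $22$, its boundary would consist of the first link of $A$ and the first link of $B$. It would be a tight set crossing $A$, which is impossible.

So some path of type $11$ is joined to some path of type $22$ by a path, possibly trivial, that uses no link and no edge of the $k$ paths. Exchange their tails along this connection, and move half of their probability to the two new paths. Now all four types occur, and $\rho,\rho'$ are unchanged. Each edge is still used with probability at most $1/k$, and no link is used.

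*Step 3: a second flow.* Start again from $W$, and eliminate in $G$ all vertices of $W$ outside $A\cup B$. This removes at most $8t$ vertices. As in Lemma 3, the paths used are local, and the same number $\nu$ of vertices remains in $A$ and in $B$. The capacity left on each edge is $2\nu^2/k$.

Route the remaining pairs within $A$, and within $B$, directly along the links. Order the remaining vertices of $A$ by their parts, and give the $l$-th vertex a uniformly random position $\xi\in((l-1)/\nu,l/\nu)$. Define positions $\eta$ in $B$ in the same way. A pair with one end on each side chooses a type by one of the following rules:

* (R1) type $11$ if $\xi+\eta<1$, and type $22$ otherwise;
* (R2) type $12$ if $\xi<\eta$, and type $21$ otherwise;
* the four *product rules*, in which $i$ is either always $1$ ("constant") or is $1$ exactly when $\xi<1/2$ ("nearest"), and $j$ is chosen in one of these two ways from $\eta$.

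The pair then uses a random path of that type from Step 2, extended along the links. For a uniformly random pair, $\xi$ and $\eta$ are independent and uniform on $[0,1]$.

Some mixture of the rules produces the distribution $(\alpha_{ij})$ and gives the product rules total weight at least $1/(2k)$. To see this, use (R1) with weight $2\alpha_{22}$ and (R2) with weight $2\min(\alpha_{12},\alpha_{21})$. Since $\rho,\rho'\ge1/2$, we have $\alpha_{11}-\alpha_{22}\ge|\alpha_{12}-\alpha_{21}|$, so the remainder is a mixture of product rules. If the remainder is zero, both (R1) and (R2) have positive weight by Step 2. Equal amounts of them can then be replaced by the rule that is "nearest" on both sides. The bound $1/(2k)$ follows because all $\alpha_{ij}$ are multiples of $1/(2k)$.

Consider a link of $A$ preceded by $r\nu$ of the remaining vertices. Its total load, divided by $2\nu^2$, is
$$r(1-r)+\Pr(\xi<r,\ i=2)+\Pr(\xi>r,\ i=1).$$
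This equals $1/2$ for (R1) and (R2). It equals $1/2-\min(r,1-r)^2$ when $i$ is "nearest", and $1-r^2$ when $i$ is "constant". So it is always at most $\Pr(i=1)$, and for a product rule it is smaller by at least $\min(r,1-r)^2$. In the mixture, $\Pr(i=1)=\rho$.

Spreading the load evenly over the $\rho k$ edges of the link therefore respects their capacities. It leaves slack $\Omega(n^2)$ when $\beta/4\le r\le1-\beta/4$. The same holds in $B$. The edges outside the links respect their capacities by Step 2.

*Step 4: combining the flows.* Lift the paths of Step 3 to $G$ using free edges inside the parts. A pair inside a single branch at the node of $A$ or of $B$ is routed in the smallest tight subset of that branch containing it. Together with the eliminations, this gives a uniform flow $f'$ on $W$.

The flow $f'$ is local. Only a remaining pair in $A$ (or $B$) that lies in no single branch at the node needs checking. Let a tight set $X\subseteq S$ contain it. Then $X\cap A$ is tight. At a plain node this forces $X\cap A=A$. At a ring it forces $X\cap A$ to be a union of consecutive branches. In either case the chosen path stays in $X$.

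Combine $f$ and $f'$ by (2). Let $A^*$ be the union of the parts that come after every link with $r<\beta/4$ and before every link with $r>1-\beta/4$. Define $B^*$ likewise. Then (i) holds, and at most $\beta n/10+8t+\beta\nu\le\beta n$ vertices lie outside $A^*\cup B^*$. $\square$

## 5 Integral uniform flows attaining the bound

**Theorem 3** *For every $k\ge1$ there is an $n_0(k)$ such that every $k$-edge-connected graph $G$ of order $n\ge n_0(k)$ satisfies*
$$\pi(G)\le\left\lceil\frac{\lfloor n^2/2\rfloor}{k}\right\rceil .$$
*Equality holds for the $k$-connected graph $G_{n,k}$.*

Deleting edges cannot decrease $\pi$. By (F4), we may assume that $G$ has edge-connectivity exactly $k$ and at most $kn$ edges. Write $K=K(n)$ and $c=\lceil K/k\rceil$.

In the next lemma, each pair has a probability distribution on finitely many options. A pair is *fractional* if more than one of its options has positive probability.

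**Lemma 5** *Given $m$ linear functions of these distributions, we can change the distributions so that at most $m$ pairs are fractional, without changing the values of the functions or enlarging any support.*

**Proof.** The permitted distributions form a nonempty polytope. At a vertex of it, the number of positive coordinates is at most $m$ plus the number of pairs. $\square$

**Lemma 6** *There is a constant $C=C(k)$ with the following property. If $n$ is sufficiently large and all branches at some node have at most $n/2-h$ vertices, where $h=C\sqrt n$, then $\pi(G)\le c$.*

**Proof.** In this proof the implied constants do not depend on $C$. Merge the cells at the node into $O(1)$ groups, each of which is a single branch or has at most $n/100$ vertices. Apply Lemma 3, with $W=V$ and $t=h$, to each group and to each union of two groups with at most $0.49n$ vertices. Call the edges covered by these sets *free*. The average $f$ of the resulting flows has slack $\sigma=\Omega(h^2)$ on every free edge. For large $C$ we have $\sigma\ge2kn$.

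*The node is a ring.* Apply Lemma 5 to $f$, preserving all loads. Keep the paths of the pairs that are not fractional. Contract the branches and merge parallel edges, obtaining a cycle with capacity $ck/2$ on each edge. The at most $kn$ fractional pairs can be routed fractionally in the capacity that remains.

The parity condition of (F2) held before any path was removed, since $k$ is even and pairs occur in both orders. Removing a pair together with its path preserves this condition. By (F2), the fractional pairs can be routed integrally on the cycle. Lifting their paths adds at most $kn$ to each edge inside a branch, and all these edges are free.

*The node is plain.* We claim that the free edges form at most four components. Let $g_1\ge g_2\ge\cdots$ be the sizes of the groups. We may assume that some edge is not free, so the first group is a branch.

If $g_2\ge0.47n$, the second group is also a branch, and all edges avoiding these two branches are free. Deleting the two branches leaves at most two components, since each component sends them at least $k$ edges. This proves the claim in this case.

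If $g_2<0.47n$, an edge that is not free and avoids the first group joins two groups larger than $0.02n$, which are branches. They are among the second, third and fourth groups. Otherwise $g_2+g_5>0.49n$, $g_1+g_4>0.49n$ and $g_3>0.02n$, which is impossible. The complement of the first group is connected, so the claim again follows.

Contract the components to obtain a graph $H$. A tight set of $G$ separates at most $n^2/2-2h^2$ pairs, and any other cut has at least $k+1$ edges. Thus $H$ satisfies the cut condition with capacity $(K-h^2)/k$ on each edge. By (F1) it has such a flow, which we lift to $G$ along free edges. Combining it with $f$ by (2) gives slack at least $kn$ on the free edges. On the edges of $H$ the slack is $\Omega(h^4/n^2)=\Omega(C^4)$, which is at least $6$ for large $C$.

Apply Lemma 5, preserving all loads. In $H$, the fractional pairs form at most six commodities, each of integral value. Rounding each commodity raises any load by less than $1$. Lifting the resulting paths adds at most $kn$ to each free edge. $\square$

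We now fix $C$ and $h=C\sqrt n$. The remaining case is that of a branch containing almost exactly half of the vertices.

**Lemma 7** *If $n$ is sufficiently large and some branch $S$ satisfies $n/2-h<|S|\le n/2$, then $\pi(G)\le c$.*

**Proof.** Obtain $W$ by omitting $n-2|S|\le2h$ vertices outside $S$. Take $f$, $A^*$ and $B^*$ from Lemma 4. Fix a constant $\varepsilon=\varepsilon(k)\in(0,1)$ such that each of $A^*,B^*$ has a spanning tree whose edges have slack at least $2\varepsilon n^2$. Contract $A^*$ to $a$ and $B^*$ to $b$, obtaining $G^*$. Paths constructed in $G^*$ are always lifted along these two trees.

*Step 1: an order on the vertices.* Call a tight set *critical* if it contains $A^*$ and avoids $B^*$. Since $S$ is not crossed, every critical set contains $S$ or is contained in $S$.

Choose $k$ edge-disjoint $ab$ paths in $G^*$, called *strands*. Direct their edges towards $b$, and allow all other edges in both directions. Write $x\preceq y$ if there is a directed path from $x$ to $y$. This gives a preorder on $V$, in which the ends of any edge are comparable. The boundary of a critical set consists of one outgoing edge of each strand. Hence critical sets are closed downwards, and a directed path crosses each critical cut at most once.

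No directed edge enters the set $\{z:z\preceq x\}$. Its boundary therefore consists of strand edges, at most one from each strand. So this set is either $V$ or critical. The symmetric statement holds for $\{z:x\preceq z\}$. It follows that $a\preceq x\preceq b$ for all $x$, and that $x\preceq y$ whenever $x\in S$ and $y\notin S$.

No three vertices are pairwise incomparable. Indeed, a strong component has at least $k$ boundary edges, all on strands and at most two on each strand. So it meets at least $k/2$ strands, and incomparable components meet no common strand.

By Dilworth's theorem, $V$ is a union of two disjoint chains. Arrange the vertices on an auxiliary cycle, going up the first chain and down the second. Every critical set is an interval of this cycle.

*Step 2: model paths.* Route all pairs on the auxiliary cycle by shortest paths, sending antipodal pairs clockwise. Every edge then has load $\lfloor n^2/4\rfloor=K/2$.

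Define a *model path* in $G^*$ for each pair $(x,y)$. If $x$ and $y$ are comparable, use a directed path between them. Otherwise their route on the cycle passes between the chains either at the bottom or at the top. In the first case join both to $a$ by directed paths, and in the second case join both to $b$. A model path crosses a critical cut no more often than the route on the cycle does. Thus
$$\text{the model paths cross each critical cut at most } K \text{ times in total.} \tag{3}$$

The *waste* of a path on a critical set $D$ is its number of edges in $\delta(D)$, reduced by one if $D$ separates its ends. A model path has waste $0$ or $2$. Call a pair *exceptional* if its model path has positive waste on $S$. By (3) there are at most $h^2$ exceptional pairs.

Put $\Delta=|D\triangle S|$. If a pair is not exceptional and its model path has positive waste on $D$, then its ends are incomparable and both lie in $D\triangle S$. There are at most $\Delta^2/2$ such pairs, since their ends lie on different chains. The total waste of the model paths on $D$ is therefore at most $\Delta^2+2h^2$. The total waste of $f$ on $D$ is at most $2\Delta^2$, because $f$ is admissible and $|D\cap W|$ differs from $|W|/2$ by at most $\Delta$.

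*Step 3: rounding.* Let each pair in $W$ follow $f$ with probability $1-\varepsilon$. With probability $\varepsilon$, a pair between $A^*$ and $B^*$ is *reserved* and gets no path, while any other pair takes its model path. The total waste on a critical set $D$ is at most
$$(2-\varepsilon)\Delta^2+O(n). \tag{4}$$

Apply Lemma 5, preserving all loads and the total reserved probability. This also preserves the total waste on each critical set. Only $O(n)$ pairs remain fractional. Give model paths to them, and to the $O(n^{3/2})$ pairs with an end outside $W$. Let $R$ be the set of pairs that are now reserved, so $|R|\le\varepsilon n^2/2$.

Call a critical set *inner* if $\Delta\le\ell$, where $\ell=C'\sqrt n$ and the constant $C'$ is chosen in Step 5. Call a path that was kept from $f$ *bad* if it has positive waste on some inner set. We claim that there are $O(n^{3/2})$ bad paths.

Let $Z$ be the union of the sets $D\triangle S$ over all inner $D$. Since there are two chains, $|Z|\le4\ell$. An edge of an inner cut lies on a strand, and it either belongs to $\delta(S)$ or meets $Z$. So there are $O(\ell)$ such edges. For each such edge $e$, fix an inner set $D_e$ with $e\in\delta(D_e)$.

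Only $O(n)$ pairs have both ends in $Z$. Any other bad path has an end outside $Z$. By symmetry we may suppose that this end lies in $S$, and hence in every inner set. Followed from this end, the path enters some inner set along an edge $e$. It then enters $D_e$ as well, so it has positive waste on $D_e$. By (4), each $D_e$ accounts for $O(n)$ paths. This proves the claim.

*Step 4: replacing the bad paths.* Let $P$ be a bad path with ends $x,y$. If the ends are comparable or the pair is exceptional, replace $P$ by the model path.

Otherwise both ends lie on the same side of $S$. By symmetry suppose that they lie in $S$, so the model path goes through $a$. The set $\{z:z\preceq x\text{ or }z\preceq y\}$ is a tight subset of $S$, and by locality it contains $P$. Let $z$ be the last vertex of $P$, followed from $x$, with $z\preceq x$. The next vertex $z'$ satisfies $z'\preceq y$ and $z'\not\preceq z$. Since $z$ and $z'$ are comparable, $z\preceq z'\preceq y$.

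Replace $P$ by directed paths from $z$ to $x$ and to $y$. The new path has waste at most $2$ on a critical set $D$, and positive waste only when $z\in D$ and $x,y\notin D$. So its waste is at most that of $P$, and also at most that of the model path.

*Step 5: the critical cuts.* We show that every critical cut now has total load at most $K-|R|$.

On an inner set, every path has at most the waste of its model path. The assertion follows from (3), since each reserved pair has a model path crossing the cut.

Now let $\Delta>\ell$. Waste beyond (4) can come only from fractional pairs, exceptional pairs, and pairs inside $D\triangle S$ with an end outside $W$. The total waste is therefore at most
$$(2-\varepsilon)\Delta^2+O(n+h\Delta),$$
with an implied constant independent of $C'$. The amount of waste that we can afford is
$$K-2|D|(n-|D|)\ge2(\Delta-h)^2-1 .$$
For a sufficiently large $C'$, the second quantity exceeds the first whenever $\Delta>\ell$.

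*Step 6: the reserved pairs.* Only $O(n^{3/2})$ paths have been introduced since Lemma 5 was applied. Among the model paths in the mixture of Step 3, those using an edge of $G^*$ have an end outside $A^*\cup B^*$, and there are at most $2\beta n^2$ of them. Hence every edge of $G^*$ has unused capacity at least
$$c-(1-\varepsilon)\frac Kk-2\varepsilon\beta n^2-O(n^{3/2})\ \ge\ \varepsilon n^2\Big(\frac1{2k}-\frac1{5k^2}-o(1)\Big)\ \ge\ \frac{\varepsilon n^2}{2(k+1)} .$$
Thus every $ab$ cut with more than $k$ edges has unused capacity at least $|R|$. By Step 5, so does every $ab$ cut with exactly $k$ edges. An integral $ab$ flow of value $|R|$ now routes the reserved pairs.

On each edge of the two spanning trees, the load exceeds that of $f$ by at most $\varepsilon n^2+O(n^{3/2})+|R|\le2\varepsilon n^2$. On the other edges inside $A^*$ and $B^*$, it does not exceed that of $f$. So every load is at most $c$. $\square$

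**Proof of Theorem 3.** Direct each edge of the tree of Section 4 towards the larger side of its cut, breaking ties arbitrarily. At a node with no outgoing edge, all branches have at most $n/2$ vertices. Either Lemma 6 or Lemma 7 applies, so $\pi(G)\le c$. Finally, $\pi(G_{n,k})$ is an integer and is at least $K/k$. $\square$

## 6 A travelling salesman result

Let $d$ be a metric on a set $V$ of $n\ge3$ points. Its *Held–Karp bound* $HK(d)$ is the minimum of $\sum_e w(e)d(e)$ over the capacity functions $w$ on the complete graph for which every vertex has degree $2$ and every cut has capacity at least $2$. It is a lower bound on the length of a shortest tour.

Routing around a tour shows that the sum of all distances is at most $\lfloor n^2/4\rfloor$ times the length of the tour. Theorem 1 allows us to replace the tour by its relaxation with no loss.

**Theorem 4** *Every metric $d$ on $n\ge3$ points satisfies*
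$$\sum_{(x,y)\in V\times V}d(x,y)\le\lfloor n^2/4\rfloor\,HK(d),$$
*with equality for the metric of the $n$-cycle.*

**Proof.** Apply Theorem 1 to an optimal $w$, with $\kappa=2$. The resulting uniform flow has load at most $\lfloor n^2/4\rfloor w(e)$ on each edge, so its total length is at most $\lfloor n^2/4\rfloor HK(d)$. By the triangle inequality, its total length is at least the sum of all distances. For the $n$-cycle this sum is $n\lfloor n^2/4\rfloor$, and $HK(d)=n$. $\square$
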